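# The Cost Complexity of Interactive Learning with Hidden Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

I study interactive learning when the cost of a question depends on the unknown target concept and is never shown to the learner. Hanneke asked in 2006 whether cost complexity can be bounded in this setting, perhaps under smoothness conditions on the costs. I show that no smoothness is needed, even when answers are noisy. For $N$ concepts and the standard noise models, the optimal expected cost lies between $\Omega(1/\log N)$ and $O(\log^2 N)$ times the value of a non-adaptive scheduling problem, which I call the *Sequential Identification Cost*. Neither factor depends on the costs or on the length of the interaction, and neither exponent can be improved. The theorem yields two-sided bounds for pool-based PAC learning. It also determines, up to the same factors and at every horizon, all achievable instance-dependent regret guarantees for any finite class of Gaussian bandit or partial monitoring models. Finally, if the teacher may choose among several valid answers, the cost complexity becomes PSPACE-hard to approximate within a factor $N^{1-\gamma}$.

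## 1 Introduction

A student seldom knows how much trouble a question will cause. An image takes longer to label when it lies near the decision boundary, and a trial dose does harm when it exceeds the patient's tolerance. In both cases the price depends on the very thing being learned. How much must a learner pay when it cannot see its own bill? Which feature of a problem determines that amount?

For known prices, Hanneke [1] showed that a covering quantity, the General Identification Cost ($GIC$), determines the cost of exact learning up to a factor $\log_2|\mathcal C|$. That paper ends by asking what can be said when the price $c(q,f)$ of a query $q$ depends on the target $f$. Its method, which repeatedly buys a query with a good ratio of progress to price, does not survive the change. A nearly uninformative query may be essential because it makes the next one safe. Section 2.3 gives a problem of polynomial cost in which, under one prior, every query has an exponential price per bit.

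In this paper, I replace sets of queries by *sequences*, and charge each concept for a query at a discount that grows with the evidence already collected against that concept. The resulting quantity $SIC$ involves no adaptive strategy. The main theorem states that

$$\frac{SIC}{O(\log N)}\;\le\;\mathit{CostComplexity}\;\le\;O(\log^2N)\cdot SIC .$$

The costs may be zero, unbounded, and unrelated to the answers. The answers may be exact, randomly flipped, or Gaussian. The task may be to identify the target, to approximate it, or to act for a fixed number of rounds. In the last case the hidden cost is regret, and one formula covers bounded, logarithmic and polynomial regret.

Section 2 proves this theorem, derives the consequence for regret, and shows that both factors are sharp. Section 3 treats pool-based Active PAC Learning. Section 4 shows that the assumptions on the *answers* cannot be dropped.

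## 2 Active Learning with Hidden Costs

There is a concept space $\mathcal C$ and a countable set $\mathcal Q$ of queries. If the target is $f\in\mathcal C$, then asking $q$ costs $c(q,f)\in[0,\infty]$ and returns an answer drawn from a distribution $P_f(q)$, independently of the past. The learner knows the functions $c$ and $P$, but observes only the answers.

I assume that $\mathcal C$ is partitioned into at most $N$ *types*, where $N\ge2$, and that concepts of one type have the same answer distributions. Costs may vary within a type, so $\mathcal C$ itself may be infinite. Throughout,
$$L=\ln(4N),\qquad \infty\cdot0=0 .$$

A *schedule* is a finite sequence of queries. A task is specified by a family of *complete* schedules, closed under inserting further queries. Two examples are important.

- To model an output, include *announcements* in $\mathcal Q$. These are queries with a constant answer, whose cost is the penalty for the announced output. A schedule is complete if it contains an announcement.
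- To model a horizon $n$, call a schedule complete if it has length at least $n$.

Since costs are nonnegative, a learner loses nothing by stopping as soon as its queries form a complete schedule. I assume that it is possible to give up at a finite price: some complete schedule $\sigma_0$ has total cost at most $c_0<\infty$ for every $f$. No bound below depends on $c_0$.

**Definition 2.1.** *A* learning algorithm *is a randomized rule, defined on all histories, that either selects the next query or halts. It may halt only when its queries form a complete schedule, and it must halt almost surely for every target. The* cost complexity *is*
$$\mathit{CostComplexity}(\mathcal C,c)=\inf_{\mathcal A}\ \sup_{f\in\mathcal C}\ \mathbb E_f\sum_t c(q_t,f).$$

I measure evidence by the Bhattacharyya distance $\Delta(P,P')=-\ln\int\sqrt{dP\,dP'}$, and write $\Delta_q(f,g)=\Delta(P_f(q),P_g(q))$. It is infinite exactly when the two distributions are mutually singular.

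**Definition 2.2.** *For $\kappa\ge1$, the answers are* $\kappa$-regular *if, for all $q,f,g$, the distributions $P=P_f(q)$ and $P'=P_g(q)$ are either mutually singular, or mutually absolutely continuous with*
$$\mathbb E_{P}\big[(dP/dP')^u\big]\le \exp\big(\kappa\,u(u+1)\,\Delta(P,P')\big)\quad\text{for all }u>0. \tag{1}$$

This says that log-likelihood ratios have sub-Gaussian tails. It is a condition on each query separately, so the following kinds of queries may be mixed.

- *Exact answers* are $1$-regular.
- *Gaussian answers* with identity covariance, in any dimension, are $4$-regular. Here $\Delta=\|\mu-\mu'\|^2/8$, and (1) is an equality.
- *Finitely many answers, each of probability at least $p$*, are $(4/p)$-regular. Indeed $|\ln(P/P')|\le w:=\sqrt{8\Delta/p}$. Hoeffding's lemma, applied at exponents $-1$ and $u$, then bounds the left side of (1) by $e^{u(u+1)w^2/2}$.
- *Binary answers flipped with probability* $\eta_q\in[0,1/2]$ are $32$-regular. For $\eta_q\ge1/8$ use the previous case. For $0<\eta_q<1/8$ use $|\ln(P/P')|\le6\Delta$.

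### 2.1 Related Work

The $GIC$ of [1] extends the dimensions of Hegedüs [2] and of Balcázar, Castro and Guijarro [3]. From this line of work I take the idea of a teacher whose answers are known in advance but need not fit any concept, together with the use of halving.

Several papers treat noiseless queries whose cost is determined by the *observed answer*. Sabato, Sarwate and Srebro [4] and Saettler, Laber and Cicalese [5] obtain logarithmic approximations for binary answers. For larger answer sets, Sabato [6] obtains a factor that grows with a ratio of costs, and shows that greedy methods cannot avoid it. For noisy experiments with hypothesis-dependent costs, Nitinawarat and Veeravalli [7] give a test that is asymptotically optimal as the error probability vanishes.

The closest general theory for regret is that of the Decision-Estimation Coefficient [8, 9]. Foster, Golowich and Han [9] bound the minimax regret above and below by this coefficient at two different scales, with additional logarithmic factors in the horizon. They allow more general noise than I do, and their dependence on $\log N$ is often better. Their bounds concern the worst-case regret with bounded, observed rewards. My lower bound shares their use of a reference model outside the class. Instance-dependent regret was characterized asymptotically by Graves and Lai [10], and Wagenmaker and Foster [11] study how soon that limit is reached. Lattimore [12] determines the trade-off among regret guarantees for unstructured bandits.

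I am not aware of an earlier characterization for arbitrary target-dependent costs, or of one that covers all regret guarantees for an arbitrary finite class within factors independent of the horizon.

### 2.2 Cost Complexity Bounds

An *effective oracle* $T$ assigns to each query $q$ one of the distributions $P_g(q)$, where $g$ may change with $q$. Given $T$ and queries $q_1,q_2,\dots$, the *evidence* against $f$ after $t$ queries is
$$D_t(f)=\sum_{s\le t}\Delta\big(P_f(q_s),T(q_s)\big).$$

**Definition 2.3.** *For $\lambda>0$, the* bill *of $f$ for a schedule $\sigma=(q_1,\dots,q_m)$ is*
$$b_\lambda(\sigma,f,T)=\sum_{t=1}^m c(q_t,f)\,e^{-\lambda D_{t-1}(f)}.$$
*Let*
$$SIC_\lambda(\mathcal C,c)=\sup_T\ \inf_{\nu}\ \sup_{f\in\mathcal C}\ \mathbb E_{\sigma\sim\nu}\,b_\lambda(\sigma,f,T),$$
*where $\nu$ ranges over distributions on complete schedules. The* Sequential Identification Cost *is $SIC=SIC_1$. A bill with no specified $\lambda$ has $\lambda=1$.*

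In the spy game of [1], the spy knows $T$ and names a set of queries. Here the spy must also choose their order. With exact answers, each concept pays its own prices until $T$ contradicts it, much as in min-sum set cover [13]. With noise, its payments fade as the evidence accumulates.

Clearly $b_\lambda$ is nonincreasing in $\lambda$. The first lemma limits how fast it changes.

**Lemma 2.1.** *Let $\sigma^r$ be $\sigma$ with each query repeated $r$ times in a row. Then $b_{\lambda/r}(\sigma^r,f,T)\le r\,b_\lambda(\sigma,f,T)$. Hence $SIC_{\lambda/r}\le r\,SIC_\lambda$.*

*Proof.* Each copy of $q_t$ is preceded by evidence at least $rD_{t-1}(f)$. If $\sigma$ is complete, so is $\sigma^r$. □

The next lemma removes adaptivity. It finds a single event on which all likelihood ratios are controlled by the queries alone, at all times. Conditioning on this event is what keeps the size of the costs out of the final bound.

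**Lemma 2.2.** *Suppose the answers are $\kappa$-regular, and let $\lambda=\kappa(L+1)$. Take any querying procedure that halts almost surely for every target, and run it with answers drawn from an effective oracle $T$. There is an event $G$ with $\Pr_T(G)\ge3/4$ such that*
$$\mathbb E_T\big[\mathbf 1_G\,Z\,e^{-\lambda D_t(f)}\big]\le e\,\mathbb E_f[Z] \tag{2}$$
*for every $f$, every $t$, and every $Z\ge0$ determined by the first $t$ rounds and the procedure's random bits. Moreover, almost surely on $G$, a run that never halts has $D_t(f)\to\infty$ for every $f$.*

*Proof.* Freeze all processes when the procedure halts. Let $\rho_t(f)$ be the product of the likelihood ratios $dP_f(q_s)/dT(q_s)$ at the first $t$ answers, with a factor $0$ for a singular pair. Changing measure gives $\mathbb E_T[Z\rho_t(f)]\le\mathbb E_f[Z]$. Define
$$M_t(f)=\rho_t(f)^{-L}e^{-L\lambda D_t(f)},$$
with $M_t(f)=0$ if $D_t(f)=\infty$. By (1) with $u=L$, this is a nonnegative supermartingale under $T$, starting at $1$. It depends only on the type of $f$.

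Let $G$ be the event that $M_t(f)<4N=e^L$ for all $t$ and $f$. Ville's maximal inequality and a union bound over types give $\Pr_T(G)\ge3/4$. On $G$ we have $e^{-\lambda D_t(f)}\le e\rho_t(f)$, which proves (2).

For the last claim, let $Z$ indicate that the run has not halted by time $t$ and that $D_t(f)\le v$. By (2),
$$\Pr\nolimits_T\big(G,\ \text{no halt},\ \sup\nolimits_sD_s(f)\le v\big)\le e^{1+\lambda v}\Pr\nolimits_f(\text{no halt by time }t).$$
The right side tends to $0$ as $t\to\infty$. Take a union over types and integers $v$. □

For the upper bound I need a noisy counterpart of the majority vote. I use a median in the style of Nemirovski and Yudin (see [14]), taken separately for each query.

**Lemma 2.3.** *Suppose the answers are $\kappa$-regular. For every nonempty set $V$ of types there is an effective oracle $T_V$ with the following property. For every $f\in\mathcal C$ and all $q_1,\dots,q_t$, at least $|V|/3$ types $g\in V$ satisfy*
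$$\sum_{s\le t}\Delta_{q_s}(f,g)\ge\frac{D_t(f)}{4\kappa},$$
*where $D_t$ is computed with respect to $T_V$.*

*Proof.* Fix $q$. Applying Jensen's inequality to (1) and letting $u\to0$ gives $KL(P\|P')\le\kappa\Delta(P,P')$. If $\Delta_q(g,f)$ and $\Delta_q(g,h)$ are finite, Jensen's inequality under $P_g(q)$ therefore gives
$$\Delta_q(f,h)\le\tfrac12KL(P_g(q)\|P_f(q))+\tfrac12KL(P_g(q)\|P_h(q))\le\kappa\max\{\Delta_q(g,f),\Delta_q(g,h)\}. \tag{3}$$

For a type $h$, let $R(h)\in[0,\infty]$ be the least $R$ such that more than half of the $g\in V$ have $\Delta_q(h,g)\le R$. Let $h^*$ minimize $R$ over all types, and set $T_V(q)=P_{h^*}(q)$.

Put $x=\Delta_q(f,h^*)/\kappa$. I claim that at least half of the $g\in V$ have $\Delta_q(f,g)\ge x$. Otherwise $R(h^*)\le R(f)<x$. Two majorities intersect, so some $g$ is at distance less than $x$ from both $f$ and $h^*$. This contradicts (3).

Call such a $g$ a *witness* for $q$. The lemma is immediate if $D_t(f)=0$. If $D_t(f)=\infty$, use the witnesses for one infinite term. Otherwise, let $X_g\in[0,1]$ be the fraction of $D_t(f)$ contributed by the queries that $g$ witnesses. Its average over $V$ is at least $1/2$, so $X_g\ge1/4$ for at least a third of $V$. □

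I can now state the main result.

**Theorem 2.1.** *For any task, any cost function, and any concept space with at most $N$ types and $\kappa$-regular answers,*
$$\tfrac14\,SIC_{\kappa(L+1)}(\mathcal C,c)\ \le\ \mathit{CostComplexity}(\mathcal C,c)\ \le\ 33L\cdot SIC_{1/(4\kappa L)}(\mathcal C,c).$$
*Consequently,*
$$\frac{SIC(\mathcal C,c)}{4\lceil\kappa(L+1)\rceil}\ \le\ \mathit{CostComplexity}(\mathcal C,c)\ \le\ 33L\lceil4\kappa L\rceil\cdot SIC(\mathcal C,c).$$

*Proof.* The second display follows from the first by Lemma 2.1 and monotonicity in $\lambda$.

*Lower bound.* Let $\lambda=\kappa(L+1)$, fix $T$, and let $\mathcal A$ have expected cost at most $B$ for every target. Run $\mathcal A$ against $T$, conditioned on the event $G$ of Lemma 2.2. If the run halts, let $\sigma$ be its sequence of queries. If it does not, cut it at the first time all types have evidence at least $v$, and append $\sigma_0$. In both cases $\sigma$ is complete.

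The choice of the $t$-th query is determined by the first $t-1$ rounds and the random bits. Apply (2) at time $t-1$, with $Z$ equal to the cost of that query, or $0$ if there is none. Summing over $t$ gives, for every $f$,
$$\mathbb E\,b_\lambda(\sigma,f,T)\le\tfrac43eB+c_0e^{-\lambda v}.$$
Letting $v\to\infty$ shows that $SIC_\lambda\le4B$.

*Upper bound.* Let $\lambda=1/(4\kappa L)$ and $SIC_\lambda<B<\infty$. The algorithm works in *epochs*. An epoch starts with $V$ equal to the set of all types, and repeats the following *phase* until $V$ is empty.

1. Draw a complete schedule $\sigma$ from a distribution satisfying $\mathbb E\,b_\lambda(\sigma,f,T_V)\le B$ for all $f\in\mathcal C$.
2. Ask its queries in order. A type $g$ becomes *refuted* once some type, in $V$ or not, has likelihood more than $2N^2$ times that of $g$ on the answers of this phase.
3. If the schedule is exhausted, halt. If at least $|V|/6$ members of $V$ are refuted before then, remove them from $V$ and end the phase.

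When $V$ becomes empty, a new epoch begins. At halting, the queries asked contain $\sigma$, so they form a complete schedule.

I first bound the cost of one phase for an arbitrary target $f$, *even if its type has been wrongly removed from $V$*. Condition on the past and on $\sigma$, and imagine that answers are drawn for all of $\sigma$. Let $\ell_t(g)$ be the likelihood of the first $t$ answers under $g$. Let $W\subseteq V$ be the set supplied by Lemma 2.3 for these $t$ queries. For $g\in W$, Markov's inequality gives
$$\Pr\nolimits_f(g\text{ is unrefuted at time }t)\le\sqrt{2N^2}\ \mathbb E_f\sqrt{\ell_t(g)/\ell_t(f)}\le\sqrt2N\,e^{-D_t(f)/(4\kappa)}.$$
If query $t+1$ is asked, then fewer than $|V|/6\le|W|/2$ members of $V$ have been refuted, so more than half of $W$ is unrefuted. By Markov's inequality again, and since $\min\{1,x\}\le x^{1/L}$,
$$\Pr\nolimits_f(\text{query }t+1\text{ is asked})\le\min\big\{1,\,e^{L-D_t(f)/(4\kappa)}\big\}\le e\cdot e^{-\lambda D_t(f)}.$$
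Multiply by $c(q_{t+1},f)$, sum over $t$, and average over $\sigma$. Given any past, the expected cost of the phase is at most $eB$.

It remains to count phases. Each phase that does not halt removes at least a sixth of $V$, so an epoch has at most $\min\{N,6L\}$ phases. Under $f$, each ratio $\ell_t(h)/\ell_t(f)$ is a nonnegative supermartingale. Hence the type of $f$ is refuted in a given phase with probability at most $N/(2N^2)$, and in a given epoch with probability at most $1/2$. An epoch in which it is not refuted cannot empty $V$, and so ends by halting. Thus the algorithm halts almost surely, after at most $12L$ phases in expectation. Its expected cost is at most $12eLB\le33LB$. □

With exact answers, evidence is always $0$ or $\infty$, so $\lambda$ is irrelevant. The gap is then a single factor $O(\log N)$, as it is for known costs in [1].

Because the costs are arbitrary, the theorem determines more than a worst case. Dividing $c(q,f)$ by a budget $B(f)$ tests whether all these budgets can be met at once.

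**Corollary 2.1.** *Consider $N\ge2$ models and countably many actions. Under model $f$, action $q$ incurs regret $c(q,f)\in[0,\infty)$ and returns a Gaussian observation with mean $\mu_f(q)$ and identity covariance. For a horizon $n$ and positive budgets $B(f)$, let*
$$\Gamma(B)=\sup_{\bar\mu,\pi}\ \inf_{q_1,\dots,q_n}\ \sum_f\frac{\pi(f)}{B(f)}\sum_{t=1}^nc(q_t,f)\exp\Big(-\tfrac18\sum_{s<t}\|\mu_f(q_s)-\bar\mu(q_s)\|^2\Big).$$
*Here $\pi$ is a distribution on the models, and each $\bar\mu(q)$ is chosen among the $\mu_g(q)$. Then, with absolute constants:*

1. *If some algorithm has expected regret at most $B(f)$ for every $f$, then $\Gamma(B)=O(\log N)$.*
2. *For every $\gamma>\Gamma(B)$, some algorithm has expected regret $O(\gamma\log^2N)\,B(f)$ for every $f$.*

*Proof.* Use the costs $c(q,f)/B(f)$ and the task with horizon $n$. There are finitely many models, so the minimax theorem exchanges the random schedule in Definition 2.3 for the prior $\pi$. Thus $\Gamma(B)=SIC$, and Theorem 2.1 applies with $\kappa=4$. □

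The observation need not be a reward, so the corollary covers partial monitoring as well as structured bandits.

### 2.3 An Example: Thresholds That Must Not Be Overshot

Let $f_\theta(x)=\mathbf 1[x\ge\theta]$ for $x,\theta\in\{1,\dots,n\}$. Labels are flipped with a fixed probability $\eta\in(0,1/2)$, so a disagreement contributes evidence $\beta=-\ln(2\sqrt{\eta(1-\eta)})$. Querying $x$ costs $1$ if $x\le\theta$, and $M=2^n$ if $x>\theta$. The learner must announce a threshold, and a wrong announcement also costs $M$. I claim that $SIC=\Theta(n^2)$.

An effective oracle amounts to an arbitrary labeling in which $n$ is positive. Let $x^*$ be its first positive point. The spy asks $1,2,\dots,x^*$ in order, each $r=\lceil(\ln M)/\beta\rceil$ times, and announces $x^*$. Every concept has evidence at least $\ln M$ before it meets a price of $M$. So every bill is at most $nr+1$.

Conversely, let $T$ follow $f_n$, and consider a complete schedule. If it announces anything other than $n$, the bill of $f_n$ is at least $M$. Otherwise each $f_\theta$ with $\theta<n$ eventually meets a price of $M$, and until then only queries at $\theta$ give evidence against it. So either some such concept has bill at least $\sqrt M$, or every $x<n$ is asked at least $(\ln M)/(2\beta)$ times. In the latter case $f_n$ has bill $\Omega(n^2)$. Averaging, with weight $1/2$ on $f_n$ and equal weights on the rest, proves the claim. The cost complexity is therefore $n^2$ up to logarithmic factors.

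Now take the prior proportional to $2^\theta$. The query at $x$ has expected cost at least $2^{x-2}$. Its true label is positive with probability between $2^{-n}$ and $2^{x-n}$, so it reveals at most $(n+2)2^{x-n}$ bits. Every query thus costs at least $2^{n-2}/(n+2)$ per bit. Any bound based on the worst-case price per bit of a single query is exponentially loose here.

### 2.4 Sharpness of the Bounds

**Theorem 2.2.** *For arbitrarily large $N$, there are $4$-regular problems with $N$ concepts for which the ratio $\mathit{CostComplexity}/SIC$ is $O((\ln L)^2/L)$, and others for which it is $\Omega(L^2/(\ln L)^2)$.*

*Proof.* *The first family.* The concepts are $f_0,\dots,f_n$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and put
$$z=\mathbb E\max_iZ_i=\Theta(\sqrt{\ln n}),\qquad K=\ln n,\qquad a=(\ln K)/z.$$
One query costs $1$ and returns a Gaussian vector, with mean $0$ under $f_0$ and mean $ae_i$ under $f_i$. The learner must announce some $i\in\{1,\dots,n\}$. This costs $nK$ if the target is $f_i$, and nothing otherwise.

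Ask the query once and announce the index of the smallest coordinate. Under $f_i$, this index is $i$ with probability
$$\tfrac1n\,\mathbb E\,e^{a\min_jZ_j-a^2/2}\le\tfrac1ne^{-az}=\tfrac1{nK},$$
by Gaussian concentration for the $1$-Lipschitz function $\min_jZ_j$. So the cost complexity is at most $2$.

Let $T$ follow $f_0$. A schedule that makes $r$ queries before announcing has average bill, over $f_1,\dots,f_n$, at least
$$\sum_{j=0}^{r-1}e^{-ja^2/8}+Ke^{-ra^2/8}\ge\frac{\min\{8/a^2,K\}}e=\Omega\big(L/(\ln L)^2\big).$$

*The second family.* Let $m$ be a large integer, and put $K=20m^2$, $n=\lceil e^{2m}\rceil$ and $k=\lfloor m/\ln m\rfloor$. Take a tree of depth $k$ in which each internal node has $400m^2$ children. One concept sits at each leaf, and $n$ *decoys* $(v,1),\dots,(v,n)$ sit at each internal node $v$. Thus $L=\Theta(m)$. Each internal node $v$ has two queries.

- The exact query $r_v$ names the child of $v$ whose subtree holds the target. If there is none, it answers "here" when the target sits at $v$, and "elsewhere" otherwise. It costs $K$ for the decoys at $v$, and $1$ for all other concepts.
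- The Gaussian query $s_v$ costs $1$. Its mean is $e_i\in\mathbb R^n$ under $(v,i)$, and $0$ under every concept that does not sit at $v$.

The learner must announce a node, and pays $K$ unless the target sits there.

First, $SIC=O(\ln m)$. Let $j=\lceil8\ln K\rceil$. If some $T(s_v)$ has nonzero mean, ask $s_v$ a total of $j$ times and announce $v$. Otherwise, follow the answers $T(r_u)$ down from the root for as long as they name a child, ending at a node $v$. Let $u$ be first the parent of $v$, if it exists, and then $v$ itself, if it is internal. For each, ask $j$ copies of $s_u$ followed by $r_u$. Then announce $v$. Every concept not sitting at $v$ has been contradicted by this point. In both cases all bills are at most $2j+2$.

Next, the cost complexity is at least $3km/4$. It suffices to consider a learner that stops at its first announcement and has expected cost at most $m^2$ for every target. Choose the target uniformly among the leaves. Condition on its ancestor $v$ at a given depth less than $k$, and let $w$ be the next node on its path.

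Define a *null run*, stopped at the first use of $r_v$, in which every $s_u$ has mean $0$ and every other $r_u$ is answered as for a decoy at $v$. The null run is independent of $w$. It can be coupled with the real run until the learner asks $r_v$ or makes a query in the subtree of $w$, counting announcements as queries. Consider four events.

1. The real run has more than $20m^2$ queries. By Markov's inequality, this has probability at most $1/20$.
2. The real run announces a wrong node. This has probability at most $m^2/K=1/20$.
3. One of the first $20m^2$ queries of the null run is in the subtree of $w$. This has probability at most $1/20$.
4. The null run asks $r_v$ after fewer than $m$ copies of $s_v$.

Under a uniformly random decoy at $v$, the learner asks $r_v$ with probability at most $1/20$. The $\chi^2$-divergence of $m$ answers to $s_v$ under this mixture, from their null distribution, is $(e^m-1)/n\le e^{-m}$. Hence the fourth event has probability at most $1/20+e^{-m/2}\le1/10$.

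With probability at least $3/4$, none of these events occurs. The real run then enters the subtree of $w$, asks $r_v$ before doing so, and asks $s_v$ at least $m$ times before that. Summing over the $k$ depths gives expected cost at least $3km/4=\Omega(m^2/\ln m)$. □

## 3 Pool-Based Active PAC Learning

Now let $\mathcal C$ be a class of binary classifiers on $\mathcal X$, with VC-dimension $1\le d<\infty$ and the usual measurability properties. Every query has a finite *scope* in $\mathcal X$, and its answer distribution depends only on the target's labels there. Its cost may depend on the whole target, for instance on the distance from an example to the target's decision boundary. For finite $S$, let $\mathcal Q_S$ be the set of queries with scope in $S$. I assume that these sets are countable and that the answers are $\kappa$-regular.

**Definition 3.1.** *An $(\epsilon,\delta)$-learning algorithm receives an unlabeled pool $\mathcal U\sim\mathcal D^m$, for an $m$ of its choice. It asks queries from $\mathcal Q_{\mathcal U}$, halts almost surely on every pool and target, and outputs a classifier. For all $\mathcal D$ and $f\in\mathcal C$, the error rate must be at most $\epsilon$ with probability at least $1-\delta$. Its cost is the supremum, over pools and targets, of its expected total payment. The infimum of this cost is $\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)$.*

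**Definition 3.2.** *A schedule from $\mathcal Q_S$ is* decisive *for $T$ if all concepts whose final evidence is less than $1$ agree on $S$. The* Sequential Identification Cost Growth Function *is*
$$SIC(\mathcal C,c,n)=\sup_{1\le|S|\le n}\ \sup_T\ \inf_\nu\ \sup_{f\in\mathcal C}\ \mathbb E_{\sigma\sim\nu}\,b_1(\sigma,f,T),$$
*where $\nu$ ranges over distributions on decisive schedules.*

In this section, let $0<\epsilon<1$, $0<\delta\le1/3$, $n=\lceil1/\epsilon\rceil-1$ and $N=(n+1)^d$, so that $L=O(d\log(2/\epsilon))$. For $|S|\le n$, the labelings of $S$ serve as types. By Sauer's Lemma there are at most $N$ of them.

The bounds in [1] use two different quantities at two different sample sizes. Here a single quantity appears on both sides.

### 3.1 A Cost Complexity Upper Bound

**Theorem 3.1.** *With $k=d+\ln(1/\delta)$,*
$$\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)\le O\big(\kappa L^2\ln(\kappa L)\cdot k\ln(k/\delta)\big)\cdot SIC(\mathcal C,c,n).$$

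*Proof.* Let $SIC(\mathcal C,c,n)<B<\infty$. Put $\Lambda=33L\lceil4\kappa L\rceil$, $r=\lceil\ln(8\Lambda)\rceil$ and $p=8\Lambda rB$. For $|S|\le n$, consider the task of announcing the labeling of $S$, with penalty $p$ for a wrong announcement.

Given $T$, take a random decisive schedule whose expected bills are at most $B$. Repeat each query $r$ times. Then announce the labeling shared by the concepts that originally had evidence less than $1$, or any labeling if there are none. Every expected bill is at most $rB+pe^{-r}\le2rB$. By Theorem 2.1, the task has cost complexity at most $2\Lambda rB=p/4$. So some algorithm has total expected cost at most $p/3$. In particular, it labels $S$ correctly with probability at least $2/3$.

A passive learner achieves error $\epsilon$ with confidence $1-\delta/2$ from $O(k/\epsilon)$ labeled examples [15]. Since $n\ge1/(2\epsilon)$, a pool of this size splits into $O(k)$ blocks of at most $n$ examples. Label each block by a majority vote of $O(\ln(k/\delta))$ independent runs. All labels are then correct with probability at least $1-\delta/2$, and the passive learner can be applied. □

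### 3.2 A Cost Complexity Lower Bound

**Theorem 3.2.** $SIC(\mathcal C,c,n)\le O(\kappa L^2)\cdot\mathit{CostComplexity}(\mathcal C,c,\epsilon,\delta)$.

*Proof.* Let an $(\epsilon,\delta)$-learning algorithm have cost at most $B$, and fix $S$ with $1\le|S|\le n$. Under the uniform distribution on $S$, error at most $\epsilon$ means that every label of $S$ is correct. Run the algorithm on $O(L)$ simulated pools and take a majority vote. This procedure has expected cost $O(LB)$, and mislabels $S$ with probability at most $1/(30N)$.

Run the procedure against an effective oracle $T$, and take $\lambda$ and $G$ from Lemma 2.2. For a concept $f$, let $Z$ indicate that by time $t$ the procedure has halted with an output other than $f(S)$, and that $D_t(f)\le1/\lambda$. Apply (2) and let $t\to\infty$. The probability that $G$ holds and such a halt occurs is at most $e^2/(30N)$. So, with probability at least $3/4-e^2/30\ge1/2$, the event $G$ holds and no such halt occurs for any type.

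Condition on this event, and cut any non-halting run once all evidence exceeds $1/\lambda$. In the resulting schedule $\sigma$, at most one type has evidence at most $1/\lambda$. Summing (2) as in Theorem 2.1 gives $\mathbb E\,b_\lambda(\sigma,f,T)=O(LB)$ for every $f$. The schedule $\sigma^{\lceil\lambda\rceil}$ is decisive, and by Lemma 2.1 its expected bills are $O(\kappa L^2B)$. □

## 4 Limits of the Characterization

Theorem 2.1 allows any costs but restricts the answers. Some restriction on the noise is necessary. Take $n\ge3$ concepts and one query, of cost $1$, that names a uniformly random concept other than the target. The learner must announce a concept, and pays $n^2$ if it is the target. One query suffices. However, each query contributes evidence at most $1/(n-2)$, so every complete schedule has average bill at least $(n-2)/e$.

The framework of [1] also allows *ambiguous* queries. There, a query is a family of subsets covering $\mathcal C$, and the teacher may answer with any member that contains the target. For the rest of this section I use that framework, with finite $\mathcal C$ and hidden costs. A deterministic learner must identify the target exactly, and is judged by its worst-case cost. A query is *unambiguous* if its answers partition $\mathcal C$.

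**Proposition 4.1.** *Suppose all queries are unambiguous. Let $s=\sup_T\inf_\sigma\max_fb_1(\sigma,f,T)$, where $\sigma$ ranges over schedules that leave at most one concept consistent with $T$. Then the optimal worst-case cost lies between $s$ and $s\log_2|\mathcal C|$.*

*Proof.* Run any learner against $T$ until at most one concept is consistent. The bill of $f$ is the cost of an initial part of the learner's run on $f$, which gives the lower bound.

For the upper bound, let $T$ give the plurality answers of the version space. Follow a nearly optimal schedule until it ends or an answer differs from $T$. The target pays at most its bill, and the version space is at least halved. Repeat until one concept remains. □

For explicitly given problems, deciding whether $s\le B$ is in $\Pi_2^p$, as it is for $GIC$. With known costs, $GIC$ handles ambiguous queries as well [1]. With hidden costs, no quantity in the polynomial hierarchy can do so, unless that hierarchy equals PSPACE.

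**Theorem 4.1.** *Fix $\gamma>0$. Given an explicit table of concepts, ambiguous queries, and costs in $\{0,1,\infty\}$, it is PSPACE-hard to approximate the optimal worst-case cost within a factor $|\mathcal C|^{1-\gamma}$.*

*Proof.* I reduce from the truth of $\exists x_1\forall y_1\cdots\exists x_k\forall y_k\,\varphi$, where $\varphi$ is a CNF with at most $k$ clauses. Let $K$ be a power of two.

The concept space consists of two concepts $f_0,f_1$ and a collection of concepts called *facts*. A fact is *known* once it has been eliminated from the version space. Each query has a set of facts as *premises*, and costs $\infty$ if the target is one of them. So a learner of finite worst-case cost asks a query only when all its premises are known. A *deduction* of a fact $z$ is the query "is the target $z$?", with cost $0$ off its premises.

The main facts are $F(i,s,\ell)$, for $0\le i\le k$, $s\in\{1,\dots,K\}$, and $\ell$ a literal or the symbol $\top$. Read this as "the play named $s$ after round $i$ satisfies $\ell$." The queries, and the remaining facts, are as follows.

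- There is a deduction of $F(0,1,\top)$ with no premises.
- For $1\le i\le k$, each $s$, and each bit $a$, the *move* $(i,s,a)$ has premise $F(i-1,s,\top)$ and otherwise costs $1$. Its answers are indexed by pairs $(s',a')$, written as strings $w$ of $1+\log_2K$ bits. The answer $w$ eliminates exactly the facts $A(i,s,a,j,w_j)$, one for each position $j$. Every concept survives some answer.
- For each such move and answer, take the eliminated facts as premises. From them there are deductions of $F(i,s',\ell)$ for the two literals $\ell$ expressing $x_i=a$ and $y_i=a'$. For every $\ell$, there is also a deduction of $F(i,s',\ell)$ from these premises together with $F(i-1,s,\ell)$.
- For each literal $\ell$ of clause $j$, there is a deduction of a fact $H(s,j)$ from $F(k,s,\ell)$. For each $s$, there is a deduction of a fact $\mathit{Win}$ from all the $H(s,j)$ together.
- A final query has premise $\mathit{Win}$, otherwise costs $0$, and reveals the target.

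Suppose the formula is true. The learner follows a winning strategy. It makes one move per round, deduces all the facts $F$ describing the new play, and continues from the name $s'$ supplied by the teacher. Each deduction either identifies the target or makes its conclusion known. After $k$ moves it can deduce $\mathit{Win}$ and ask the final query. Its cost is at most $k$.

Suppose the formula is false, and the target is $f_0$. The teacher answers "no" to every deduction, and repeats its earlier answer to a repeated move. It answers a new move with a name not yet used in that round and with the universal player's winning reply. This is possible for at least the first $K$ moves. Each name issued in round $i$ then denotes a single partial play. By induction, $F(i,s,\ell)$ becomes known only if $s$ denotes a play that satisfies $\ell$. Every full play falsifies a clause, so $\mathit{Win}$ remains unknown. Only the final query separates $f_0$ from $f_1$, so the learner must make more than $K$ moves.

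The construction has size polynomial in $k$ and $K$, and $|\mathcal C|=O(k^2K\log K)$. Taking $K$ to be a sufficiently large polynomial in $k$ gives $K/k>|\mathcal C|^{1-\gamma}$. □

## 5 Discussion and Open Problems

The question in [1] suggested that hidden costs might become manageable if they varied smoothly with the target. The results above show that the structure of the answers can do this work alone. With exact answers or regular noise, arbitrary costs are captured by a non-adaptive schedule, provided that order is taken into account. With ambiguous answers, the learner's problem contains a general alternating game.

Several questions remain. Theorem 2.2 shows that the logarithmic factors are right for $SIC$, but a different non-adaptive quantity might leave a smaller gap under noise. The bounds are also information-theoretic. Given a method for finding good schedules, the algorithm of Theorem 2.1 needs only medians and likelihood ratios, so it would be useful to know which cost structures admit such a method. Finally, I have assumed that repeating a query gives an independent answer. A corresponding theory for persistent or agnostic noise is still missing.
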